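\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}

\title{Observer-Based Leader-Follower Tracking:\\ A Short Proof by Integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Fang showed that first- and second-order followers equipped with adaptive input observers track a leader asymptotically. Their result assumes an undirected follower graph, a globally reachable leader, positive design gains, and a $\mathcal C^1$ leader input whose derivative has a finite but unknown bound. This paper gives a shorter proof under the same assumptions. The proof never needs the input observer to converge. One integration shows that the observer's error is absolutely integrable, and all the other errors form a single stable linear system driven by it. Barbalat's lemma, the boundedness and uniform continuity arguments that prepare for it, and the chain of input-to-state stability arguments all drop out. The proof also bounds the peak and the time integral of the tracking error. A separate argument extends the results, with the controllers unchanged, to fixed directed graphs in which the leader has a path to every follower.
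\end{abstract}

\section{Introduction}

In a leader-follower multi-agent system (MAS), the followers must reproduce the motion of a leader that most of them cannot observe. Distributed observers let them reconstruct the missing information from their neighbors' estimates \citep{hong2008}. \citet{yan2019a} applied this idea to the leader's input. Their input observer contains a signum term whose gain grows with the local disagreement, so no follower needs to know how fast that input can change. Their main result, Theorem~4.3, is that second-order followers then track the leader's position and velocity without velocity measurements. Their Theorem~3.5 is the first-order counterpart. A closely related adaptive discontinuous controller had been given by \citet{li2013} for a leader with bounded input.

Two styles of convergence analysis are relevant to such designs.
\begin{itemize}
\item \emph{Analysis through convergence of the observer.} \citet{yan2019a} take a Lyapunov function of the input estimation error and the gains. They deduce that the error, the gains and the error's derivative are bounded, check uniform continuity, and apply Barbalat's lemma. Convergence is then passed from one subsystem to the next by input-to-state stability (ISS). The later papers \citep{yan2019b,yan2022} treat the observer in the same way, adding set-valued Lie derivatives to handle the discontinuity. The variants of Barbalat's lemma in \citep{tao1997,farkas2016} can shorten one step of this argument, but they still require control of the error's derivative or modulus of continuity.

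\item \emph{Analysis through integrability.} If an adaptive gain is the integral of a nonnegative signal, then the gain is bounded exactly when the signal is integrable. This principle is familiar in high-gain adaptive control, a field surveyed by \citet{ilchmann2006}. It is also classical that a stable linear system turns an integrable input into a state that tends to zero \citep{desoer1975}.
\end{itemize}

This paper proves the two theorems of Yan and Fang in the second style. We keep their quadratic form in the input estimation error, and our basic estimate is an integrated form of their dissipation inequality. Integrability could already have been read off from a one-norm term in their inequality~(7), which they discard. Our observation is that integrability alone settles the tracking problem. The nonlinear part of the proof therefore ends with a quadratic inequality in one real variable, and the rest is one application of variation of constants. As a second contribution, we show that the same integrability holds on directed graphs in which the leader has a path to every follower.

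Section~\ref{sec:notation} fixes notation and proves two elementary facts. Sections~\ref{sec:first} and~\ref{sec:second} treat first- and second-order tracking. The proof of the main result, Theorem~\ref{thm:second}, uses only Lemmas~\ref{lem:H}, \ref{lem:linear} and~\ref{lem:key}. Section~\ref{sec:directed} contains the directed extension, on which nothing earlier depends, and Section~\ref{sec:conclusion} concludes. Simulations of the controllers can be found in \citep{yan2019a}.

\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\one$ for the vector of ones, and $r_+=\max\{r,0\}$. A matrix is Hurwitz if all its eigenvalues have negative real part. Outside Lemma~\ref{lem:linear}, $C$ denotes a constant that depends only on the graph and the constant design gains. Its value may change from line to line.

The leader is agent $0$, and the followers are agents $1,\dots,N$. The follower graph has constant weights $a_{ij}\ge0$, with $a_{ii}=0$ and with $a_{ij}>0$ when $i$ receives information from $j$. Until Section~\ref{sec:directed} it is undirected, that is, $a_{ij}=a_{ji}$. Its Laplacian is defined by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$, so $L\one=0$. Let $B=\diag(b_1,\dots,b_N)$, where $b_i>0$ if $i$ receives information from the leader and $b_i=0$ otherwise. For a gain $l>0$, put
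\[
H_1=L+lB,\qquad H_2=L+B.
\]
Throughout, the leader is \emph{globally reachable}: there is a path from it to every follower. \citet{yan2019a} use this hypothesis through their Lemma~2.2.

The next two lemmas are standard. We include their proofs for completeness.

\begin{lemma}\label{lem:H}
The matrices $H_1$ and $H_2$ are symmetric and positive definite.
\end{lemma}

\begin{proof}
We have $y^\top H_1y=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2+l\sum_i b_iy_i^2$. If this vanishes, then $y$ is zero at the leader's neighbors and constant along edges, so $y=0$. The matrix $H_2$ is the case $l=1$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $\dot\xi=F\xi+Gg$, where $F$ and $G$ are constant, $F$ is Hurwitz and $\int_0^\infty\|g\|\,dt<\infty$. Then $\xi(t)\to0$ and, with $C$ depending only on $F$ and $G$,
\[
\sup_{t\ge0}\|\xi(t)\|+\int_0^\infty\|\xi\|\,dt\le C\Big(\|\xi(0)\|+\int_0^\infty\|g\|\,dt\Big).
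\]
\end{lemma}

\begin{proof}
By variation of constants, there are $K,\alpha>0$ such that
\[
\|\xi(t)\|\le K\mathrm e^{-\alpha t}\|\xi(0)\|+K\int_0^t\mathrm e^{-\alpha(t-r)}\|g(r)\|\,dr.
\]
The right side tends to zero by dominated convergence. Taking its supremum and its integral over $t$ gives the bound.
\end{proof}

\section{First-order Leader-follower Tracking}\label{sec:first}

We first recall the controller, and then prove the estimate that serves both orders.

\subsection{Problem Formulation and Algorithm}

The agents obey $\dot x_i=u_i$ with $x_i\in\mathbb R$, for $i=0,\dots,N$. Stack the followers' positions and inputs in $x,u\in\mathbb R^N$, and their estimates of $x_0,u_0$ in $\hat x_0,\hat u_0\in\mathbb R^N$. In vector form, the controller (2)--(4) of \citet{yan2019a} is
\begin{subequations}\label{eq:first}
\begin{align}
u&=-k_1(x-\hat x_0)+\hat u_0,\\
\dot z&=-lBz-l^2x_0B^2\one-L\hat u_0-D\sgn(s),
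 &\hat u_0&=z+lx_0B\one,\label{eq:first-input}\\
\dot d_i&=\tau_i|s_i|, & s&=H_1(\hat u_0-u_0\one),\\
\dot{\hat x}_0&=-cH_2(\hat x_0-x_0\one)+\hat u_0.
\end{align}
\end{subequations}
Here $D=\diag(d_1,\dots,d_N)$, each $\tau_i$ is positive, and $\sgn$ acts componentwise. All initial values, including the $d_i(0)$, are arbitrary real numbers.

\subsection{Convergence Analysis}

\begin{assumption}\label{ass:input}
The leader's input $u_0$ is $\mathcal C^1$, and $|\dot u_0|\le w$ for some finite $w$, which the followers need not know.
\end{assumption}

A \emph{solution} is a locally absolutely continuous function on $[0,\infty)$ that satisfies the equations almost everywhere, where $\sgn(0)$ may take any value in $[-1,1]$ at each instant. This covers classical and Filippov solutions. Our results hold for every solution, and Remark~\ref{rem:exist} addresses existence.

Let $e_u=\hat u_0-u_0\one$. Differentiating $\hat u_0$ in \eqref{eq:first-input} gives $\dot{\hat u}_0=-s-D\sgn(s)$. Hence, with $H=H_1$,
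\begin{equation}\label{eq:eu}
\dot e_u=-s-D\sgn(s)-\dot u_0\one,\qquad s=He_u,\qquad \dot d_i=\tau_i|s_i|.
\end{equation}
Write $\tau=\min_i\tau_i$, and let $\delta=\max_i\,(w-d_i(0))_+$ be the largest amount by which an initial gain falls short of $w$.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:input} hold, and let $H$ be $H_1$ or $H_2$. Every solution of \eqref{eq:eu} satisfies
\begin{equation}\label{eq:L1}
\int_0^\infty\|e_u\|\,dt\le C\big(\|e_u(0)\|+\delta\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $m_i(t)=\int_0^t|s_i|\,dr$, $m=\sum_i m_i$ and $E=\frac12e_u^\top He_u$. The adaptation law says that $d_i=d_i(0)+\tau_im_i$, so $w-d_i\le\delta-\tau m_i$. Since $H$ is symmetric and $s_i\sgn(s_i)=|s_i|$ for any value of $\sgn(0)$, we have almost everywhere
\begin{equation}\label{eq:Edot}
\dot E=s^\top\dot e_u\le\sum_i(w-d_i)|s_i|\le\sum_i(\delta-\tau m_i)\,\dot m_i.
\end{equation}
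Integrating, and using $\sum_i m_i^2\ge m^2/N$, gives
\[
0\le E(t)\le E(0)+\delta\,m(t)-\frac{\tau}{2N}\,m(t)^2.
\]
Therefore $m(t)\le 2N\delta/\tau+\sqrt{2NE(0)/\tau}$ for all $t$. Since $\|e_u\|\le\|H^{-1}\|\,\dot m$, this proves \eqref{eq:L1}.
\end{proof}

Define the tracking error $e=x-x_0\one$ and the position estimation error $e_x=\hat x_0-x_0\one$.

\begin{theorem}\label{thm:first}
Suppose that the follower graph is undirected, the leader is globally reachable, and Assumption~\ref{ass:input} holds. If $k_1,c,l$ and all $\tau_i$ are positive, then under \eqref{eq:first} every solution satisfies $x_i(t)-x_0(t)\to0$ for all $i$. Moreover, $\xi=(e,e_x)$ tends to zero, and
\begin{equation}\label{eq:bound}
\sup_{t\ge0}\|\xi(t)\|+\int_0^\infty\|\xi\|\,dt\le C\big(\|\xi(0)\|+\|e_u(0)\|+\delta\big).
\end{equation}
\end{theorem}

\begin{proof}
Subtracting the leader's equation gives
\[
\dot e=-k_1e+k_1e_x+e_u,\qquad \dot e_x=-cH_2e_x+e_u.
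\]
This system is block triangular, with Hurwitz diagonal blocks $-k_1I$ and $-cH_2$. Its input $e_u$ satisfies \eqref{eq:L1}, so Lemma~\ref{lem:linear} applies.
\end{proof}

\begin{remark}
Theorem~3.5 of \citet{yan2019a} also describes the equation for $e$ as asymptotically stable. Its unforced part is exponentially stable, and we have shown that its forced solutions tend to zero. When all $d_i(0)\ge w$, we have $\delta=0$, and \eqref{eq:bound} shows in addition that small initial errors keep $\xi$ small. The term $\delta$ cannot be dropped in general. Indeed, let all errors and all $d_i$ start at zero. Then $\xi\equiv0$ would force $e_u\equiv0$, hence $D\equiv0$, and hence $\dot u_0\equiv0$.
\end{remark}

\begin{remark}
Convergence of the input observer was not needed, but it follows quickly. Each $m_i$ is nondecreasing and bounded, so each gain $d_i$ converges. By \eqref{eq:Edot}, $E-\delta m$ is nonincreasing, and it is bounded below. Thus $E$ has a limit, which must be zero because $e_u$ is integrable.
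\end{remark}

\section{Second-order Leader-follower Tracking}\label{sec:second}

The agents now obey $\dot x_i=v_i$ and $\dot v_i=u_i$, for $i=0,\dots,N$, and no velocity is measured. Let $v\in\mathbb R^N$ collect the followers' velocities, $\hat v$ their estimates of these, and $\hat v_0$ their estimates of $v_0$. The controller (12)--(16) of \citet{yan2019a} is
\begin{subequations}\label{eq:second}
\begin{align}
u&=-k_1(x-\hat x_0)-k_2(\hat v-\hat v_0)+\hat u_0,\\
\dot{\hat u}_0&=-s-D\sgn(s),\qquad \dot d_i=\tau_i|s_i|,
 & s&=H_2(\hat u_0-u_0\one),\label{eq:second-input}\\
\dot z&=-lBz-l^2x_0B^2\one-L\hat v_0+\hat u_0,
 &\hat v_0&=z+lx_0B\one,\label{eq:second-v0}\\
\dot{\hat x}_0&=-cH_2(\hat x_0-x_0\one)+\hat v_0,\\
\dot{\bar z}&=-l\bar z-l^2x+u, &\hat v&=\bar z+lx.\label{eq:second-v}
\end{align}
\end{subequations}
Keep $e$, $e_x$, $e_u$ and $\delta$ as before, and put $e_{0v}=\hat v_0-v_0\one$ and $e_v=\hat v-v$. The first assertion below is the main theorem of \citet{yan2019a}.

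\begin{theorem}\label{thm:second}
Suppose that the follower graph is undirected, the leader is globally reachable, and Assumption~\ref{ass:input} holds. If $k_1,k_2,c,l$ and all $\tau_i$ are positive, then under \eqref{eq:second} every solution satisfies
\[
\lim_{t\to\infty}|x_i(t)-x_0(t)|=0,\qquad
\lim_{t\to\infty}|v_i(t)-v_0(t)|=0,\qquad i=1,\dots,N.
\]
Moreover, $\xi=(e,\dot e,e_x,e_{0v},e_v)$ tends to zero and satisfies \eqref{eq:bound}.
\end{theorem}

\begin{proof}
By \eqref{eq:second-input}, $e_u$ solves \eqref{eq:eu} with $H=H_2$, so it satisfies \eqref{eq:L1}. Differentiating the estimates in \eqref{eq:second-v0} and \eqref{eq:second-v} gives $\dot{\hat v}_0=-H_1e_{0v}+\hat u_0$ and $\dot{\hat v}=-le_v+u$. Hence
\begin{align*}
\ddot e+k_2\dot e+k_1e&=k_1e_x+k_2e_{0v}-k_2e_v+e_u,\\
\dot e_x+cH_2e_x&=e_{0v},\\
\dot e_{0v}+H_1e_{0v}&=e_u,\\
\dot e_v+le_v&=0.
\end{align*}
This has the form $\dot\xi=F\xi+Ge_u$ with $F$ block triangular. The eigenvalues of $F$ are the roots of $\lambda^2+k_2\lambda+k_1$, together with the eigenvalues of $-cH_2$, $-H_1$ and $-lI$. The two roots have negative sum and positive product, and the three matrices are negative definite. So $F$ is Hurwitz, and Lemma~\ref{lem:linear} applies. Since $\dot e=v-v_0\one$, both limits follow.
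\end{proof}

\begin{remark}\label{rem:exist}
Solutions exist from every initial state. We use the standard fact that an inclusion $\dot y\in\Phi(t,y)$ has a solution from every initial state, and that every local solution extends to $[0,\infty)$, if $\Phi$ is upper semicontinuous with nonempty compact convex values bounded by a constant times $1+\|y\|$ \citep[\S7, together with Gronwall's inequality]{filippov1988}. With $\sgn(0)=[-1,1]$, both closed loops have this form in the variables $y=(\xi,e_u,d_1,\dots,d_N)$.
\end{remark}

\begin{remark}
The original proof continues from its dissipation inequality with bounds on $e_u$ and $\dot e_u$, a uniform continuity check, Barbalat's lemma and three ISS steps. Here Lemma~\ref{lem:linear}, used once, replaces all of these. The original lemmas on block determinants and complex polynomials are not needed either. The mechanism also differs. The original proof applies Barbalat's lemma to the dissipation $\|s\|^2$ produced by the observer's linear term, whereas \eqref{eq:Edot} discards that dissipation. Theorem~\ref{thm:second} therefore holds, with the same proof, if the term $-s$ is deleted from \eqref{eq:second-input}.
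\end{remark}

\section{Extension to Directed Graphs}\label{sec:directed}

We now drop the condition $a_{ij}=a_{ji}$ and assume that the leader has a directed path to every follower. The error equations are unchanged. It is enough to show, for $H\in\{H_1,H_2\}$, that $-H$ is Hurwitz and that \eqref{eq:L1} still holds.

Discontinuous tracking schemes on directed graphs appear in \citep{cao2010,lv2015}, where the gain of the discontinuous term is chosen from a known bound on the leader's motion. \citet{nematollahi2026} use nonsmooth analysis for a related continuous containment protocol, whose gains are also driven by the size of the local disagreement. For designs built on the present observer, \citet{yan2022} list directed graphs as future work. Our tools are classical: a positive scaling vector for an M-matrix \citep{berman1994}, and attention to an extremal agent, as in consensus theory \citep{moreau2004}.

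\begin{lemma}\label{lem:p}
There is a vector $p$ with positive entries such that $(Hp)_i\ge1$ for all $i$. Moreover, $-H$ is Hurwitz.
\end{lemma}

\begin{proof}
It suffices to treat $H=[h_{ij}]=L+lB$. Put $a_{i0}=lb_i$, and let $r_i$ be the number of edges in a shortest path from the leader to $i$, with $r_0=0$. Set $p_i=1-\varepsilon^{r_i}$, where $0<\varepsilon<1$. If $k$ immediately precedes $i$ on such a path, then $a_{ik}>0$ and
\[
(Hp)_i=\sum_{j=0}^N a_{ij}(\varepsilon^{r_j}-\varepsilon^{r_i})
\ge\varepsilon^{r_i-1}(a_{ik}-\varepsilon h_{ii}).
\]
For small $\varepsilon$ this is positive for every $i$, and rescaling $p$ gives the first claim. With $P=\diag(p_1,\dots,p_N)$, the $i$th Gershgorin disc of $P^{-1}HP$ has leftmost point $(Hp)_i/p_i>0$. This gives the second claim.
\end{proof}

\begin{lemma}\label{lem:directed}
Under Assumption~\ref{ass:input}, every solution of \eqref{eq:eu} on such a directed graph satisfies \eqref{eq:L1}.
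\end{lemma}

\begin{proof}
Keep $m_i(t)=\int_0^t|s_i|\,dr$, and let $M=\max_i|e_{u,i}|/p_i$. The function $M$ is locally absolutely continuous. Thus, for almost every $t>0$, both $M$ and $e_u$ are differentiable and \eqref{eq:eu} holds. Fix such a $t$ with $M(t)>0$, and choose $i$ and $\theta\in\{-1,1\}$ with $\theta e_{u,i}(t)=p_iM(t)$. At this time,
\[
\theta s_i=h_{ii}p_iM-\sum_{j=1}^N a_{ij}\theta e_{u,j}\ge(Hp)_iM\ge M,
\]
so $\sgn(s_i)=\theta$ and $M\le\dot m_i$. The nonnegative function $p_iM-\theta e_{u,i}$ vanishes at $t$, so its derivative vanishes there. Consequently,
\[
p_i\dot M=\theta\dot e_{u,i}\le w-d_i\le\delta-\tau m_i.
\]
Let $\bar p=\max_jp_j$. For every $\eta>0$, it follows that
\[
M\dot M+\frac{\eta}{\bar p}M
\le\frac{(\delta+\eta-\tau m_i)M}{p_i}
\le\sum_{j=1}^N\frac{(\delta+\eta-\tau m_j)_+\,\dot m_j}{p_j}.
\]
The inequality between the outer terms also holds where $M=0$. Integrating it, with $m_j$ as the variable in the $j$th term, gives
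\[
\frac{\eta}{\bar p}\int_0^\infty M\,dt
\le\frac{M(0)^2}{2}+\frac{(\delta+\eta)^2}{2\tau}\sum_{j=1}^N\frac1{p_j}.
\]
If $\eta>M(0)+\delta$, the right side is at most $C\eta^2$, so $\int_0^\infty M\,dt\le C\eta$. Let $\eta$ decrease to $M(0)+\delta$. Since $M$ is a norm of $e_u$, we obtain \eqref{eq:L1}.
\end{proof}

\begin{corollary}
Theorems~\ref{thm:first} and~\ref{thm:second} remain true, with their other hypotheses unchanged, on every fixed directed graph in which the leader has a directed path to every follower.
\end{corollary}

\begin{proof}
In both proofs, the blocks $-H_1$ and $-cH_2$ are now Hurwitz by Lemma~\ref{lem:p}, and \eqref{eq:L1} is supplied by Lemma~\ref{lem:directed}. Symmetry was not used elsewhere.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The tracking theorems of Yan and Fang follow from one comparison. The leader's maneuvers add energy to the input observer at most linearly in the accumulated disagreement, while the growing gains remove it quadratically. The accumulated disagreement is therefore finite, and the remaining errors, which form a stable linear system with an integrable input, tend to zero. This proves the first- and second-order results under their original assumptions, with bounds on the peak and integrated tracking errors. Replacing the energy by a weighted maximum gives the same conclusions on fixed directed graphs in which the leader reaches every follower.

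\end{document}
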